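\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Ss}{\mathbb S}
\newcommand{\LL}{\Lambda}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\vv}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Semicircle Theorem for Planar Diffusions with Reversible Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what reversibility of the switching process contributes to almost sure stability. Consider a planar linear system with bounded coefficients and scalar multiplicative noise, whose modes have eigenvalues $a\pm i\nu$ and all turn in the same direction, at speeds bounded away from zero. We prove that, for every stationary ergodic reversible Markov environment with law $\mu$, the top Lyapunov exponent $\lambda$ and the rotation number $\varrho$ satisfy
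$(\lambda-\mu(a))^2\le(\nu_\mu-\varrho)(\varrho-\mu(\nu))$, where $\nu_\mu$ is the frequency of the averaged matrix. Hence $\mu(a)+\frac12(\nu_\mu-\mu(\nu))<0$ implies stability at all switching rates, including cases where no common Lyapunov function satisfies the usual averaging condition. The constant $\frac12$ is optimal, and for a finite chain the criterion is valid if and only if the chain is reversible. We also obtain an explicit disc for general linear multiplicative noise in the plane, and a less precise criterion for nonlinear systems with a positive rotational part in any even dimension.
\end{abstract}

\section{Introduction}

A regime-switching diffusion $(X_t,\LL_t)$ can be stable although some of its modes are unstable. It can also be unstable although all of them are stable, even in the plane \cite{BLMZ,LMR}. A convenient test is the averaging condition of Hu, Bao and Yuan \cite[Theorem 3.1]{HBY}. It asks for a common Lyapunov function $V$ with $\mathscr L^{(y)}V\le\beta(y)V$ in each mode $y$, such that $\mu(\beta)<0$ for the stationary law $\mu$ of the chain. The criteria of Infante \cite{In} and Kozin and Wu \cite{KW} for random oscillators are of the same kind. Such tests do not require the switching rates. They also apply to periodic signals, so they must leave room for parametric resonance.

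Section 4 of \cite{HBY} gives a separate criterion for reversible chains, namely the positivity of a principal eigenvalue $\lambda_0$. Inserting the constant function into the variational formula gives $\lambda_0\le-\mu(\beta)$, so that criterion implies the averaging condition. (The example in \cite{HBY} intended to separate the two uses a law that is not stationary for its generator.) This raises a question: \emph{is there a stability criterion which, like the averaging condition, uses only $\mu$, but which owes its validity to reversibility?}

We show that there is. For planar linear systems with scalar noise whose modes all turn in the same direction, reversibility confines the Lyapunov exponent and the rotation number to a half-disc. Its diameter is the frequency of the averaged matrix minus the average of the frequencies. This gap is quadratic in the amplitude of a small modulation, whereas parametric resonance is linear in it.

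The closest earlier results known to us concern a fixed environment in a limiting regime. Arnold, Papanicolaou and Wihstutz \cite{APW} and Pinsky \cite{Pi} obtained weak-noise expansions for the random oscillator, in which the exponent is governed by the spectral density of the noise at twice the frequency. Monmarch\'e and Strickler \cite{MS} obtained fast-switching expansions. Chitour, Mazanti, Monmarch\'e and Sigalotti \cite{CMMS} studied when Markov switching attains the worst deterministic growth rate. The bounds below need no small parameter, spectral gap or bound on the number of states. We borrow the name, and the idea of using the imaginary part of an energy identity, from Howard's semicircle theorem in hydrodynamics \cite{Ho}. The passage to the angular process is Khasminskii's \cite{Kh}.

Section \ref{s2} sets up the problem and isolates the identity supplied by reversibility. Section \ref{s3} proves the semicircle theorem and its extension to general linear noise, with applications to oscillators and Schr\"odinger operators. Section \ref{s4} shows, for finite chains, that the semicircle is sharp and that reversibility is necessary. Section \ref{s5} treats nonlinear systems in even dimensions, and Section \ref{s6} treats stabilization.

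\section{Problem Setup}\label{s2}

Let $\{\LL_t\}$ be a stationary ergodic Markov process with c\`adl\`ag paths in a Polish space $\Ss$, with semigroup $P_t$ and stationary law $\mu$. Write $\mu(f)=\int f\,\dd\mu$. For scalar or vector functions, $\ip fg=\mu(f\cdot\bar g)$ and $\|f\|^2=\ip ff$. Let $W=(W^1,\dots,W^m)$ be a Brownian motion independent of $\LL$. The filtration is generated by $\LL$, $W$ and, where needed, a random variable independent of both. All functions of the mode $y\in\Ss$ are assumed bounded and measurable.

In Sections \ref{s3} and \ref{s4} we study the equation on $\R^2$
\begin{equation}\label{sde}
\dd X_t=A(\LL_t)X_t\,\dd t+\sum_{j}C_j(\LL_t)X_t\circ\dd W^j_t .
\end{equation}
It is written in Stratonovich form, so its It\^o drift matrix is $A+\frac12\sum_jC_j^2$. Our assumptions are the following.
\begin{enumerate}
\item[({\bf A1})] $\LL$ is reversible: each $P_t$ is self-adjoint on $L^2(\mu)$.
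\item[({\bf A2})] There is $c_0>0$ such that $\det(x,A(y)x)\ge c_0|x|^2$ for all $x\in\R^2$ and $y\in\Ss$.
\end{enumerate}
For a chain with generator $Q$, ({\bf A1}) is the detailed balance condition $\mu_yQ_{yz}=\mu_zQ_{zy}$. For finitely many modes, ({\bf A2}) says that each is a focus or a centre turning counterclockwise. The clockwise case follows by reflection.

Identify $\R^2$ with $\C$. We can write uniquely
\[
Az=(a+i\omega)z+b\bar z,\qquad C_jz=(c_j+i\gamma_j)z+d_j\bar z,
\]
with $a,\omega,c_j,\gamma_j$ real and $b,d_j$ complex functions of $y$. Then ({\bf A2}) reads $\omega-|b|\ge c_0$, and the eigenvalues of $A$ are $a\pm i\nu$, where $\nu=\sqrt{\omega^2-|b|^2}$. The matrix $\mu(A)$ also satisfies ({\bf A2}). We denote its eigenvalues by $\mu(a)\pm i\nu_\mu$ and put
\[
D:=\nu_\mu-\mu(\nu).
\]

Let $\Phi_t$ be the fundamental matrix of \eqref{sde}, and let $\theta_t$ be a continuous determination of $\arg X_t$. The angles swept out by two nonzero solutions differ by at most $\pi$. Kingman's theorem \cite{Ki}, applied to the logarithm of the operator norm of $\Phi_t$ and to the largest swept angle, therefore gives constants
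\[
\lambda=\lim_{t\to\infty}t^{-1}\log\|\Phi_t\|_{\rm op},\qquad \varrho=\lim_{t\to\infty}t^{-1}(\theta_t-\theta_0),
\]
with convergence a.s.\ and in $L^1$. These are the top Lyapunov exponent and the rotation number.

\begin{defn}
A system is \emph{almost surely asymptotically stable} if $X_t\to0$ a.s.\ for every initial point.
\end{defn}

For \eqref{sde} this holds if $\lambda<0$ and fails if $\lambda>0$. For an irreducible countable chain, almost sure statements under $\mu$ hold for every initial mode.

Fix $\delta>0$, and let $\tau$ be an exponential time of rate $\delta$, independent of everything else. For a bounded process $H$ put
\[
\widehat H(y):=\E[H_\tau\mid\LL_\tau=y],\qquad R_\delta:=\int_0^\infty\ee^{-\delta t}P_t\,\dd t .
\]
Let $R^*_\delta$ be the adjoint of $R_\delta$ in $L^2(\mu)$. Reversibility enters our bounds only through the next lemma.

\begin{lem}\label{key}
Let $H,G,Z$ be bounded progressive processes, with $H$ taking values in $\C^l$ and $\dd H_t=G_t\,\dd t+Z_t\,\dd W_t$. Put $H^\circ(y)=\E[H_0\mid\LL_0=y]$. Then
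\begin{equation}\label{res}
\widehat H=R_\delta^*(\widehat G+\delta H^\circ).
\end{equation}
In particular, under {\rm({\bf A1})},
\begin{equation}\label{imz}
\im\ip{\widehat G+\delta H^\circ}{\widehat H}=0 .
\end{equation}
\end{lem}

\begin{proof}
The stochastic integral has mean zero given the whole path of $\LL$. For bounded $\varphi$, the Markov property thus gives
\[
\E[\varphi(\LL_t)H_t]=\mu(H^\circ P_t\varphi)+\int_0^t\E[(P_{t-s}\varphi)(\LL_s)G_s]\,\dd s .
\]
Multiplying by $\delta\ee^{-\delta t}$ and integrating, we obtain
$\mu(\varphi\widehat H)=\mu((\widehat G+\delta H^\circ)R_\delta\varphi)$, which is \eqref{res}. Under ({\bf A1}) the operator $R_\delta$ is self-adjoint, so its quadratic form is real.
\end{proof}

\section{Almost Sure Asymptotic Stability: Planar Case}\label{s3}

The main result is the following.

\begin{thm}\label{semi}
Let {\rm({\bf A1})} and {\rm({\bf A2})} hold, and let $C_j=c_jI$ for all $j$. Then $D\ge0$ and
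\begin{equation}\label{circle}
(\lambda-\mu(a))^2\le(\nu_\mu-\varrho)(\varrho-\mu(\nu)).
\end{equation}
Moreover $\mu(\nu)\le\varrho\le\nu_\mu$ and $\mu(a)\le\lambda\le\mu(a)+D/2$. In particular, \eqref{sde} is almost surely asymptotically stable if
\begin{equation}\label{crit}
\mu(a)+\tfrac12\big(\nu_\mu-\mu(\nu)\big)<0 .
\end{equation}
\end{thm}

We deduce it from a statement for arbitrary noise matrices. Put
\[
\alpha=a+\tfrac12\sum_j|d_j|^2,\quad g=i\sum_j\gamma_jd_j,\quad h=\tfrac12\sum_jd_j^2,\quad
\kappa=\omega+\nu,\quad \zeta=\frac{ib}{\kappa},
\]
and define $p,q\in L^2(\mu;\C^2)$ by
\[
p=\kappa^{-1/2}(b,\,0),\qquad q=\kappa^{-1/2}(g+h\bar\zeta,\,h).
\]

\begin{thm}\label{disc}
Let {\rm({\bf A1})} and {\rm({\bf A2})} hold. Then
\begin{equation}\label{disceq}
\Big|\lambda+i\varrho-\mu(\alpha+i\omega)+\frac i2\ip{p-q}{p+q}\Big|\le\frac12\|p-q\|\,\|p+q\| .
\end{equation}
In particular, \eqref{sde} is almost surely asymptotically stable if $\mu(\alpha)+\frac12\|p+iq\|^2<0$.
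\end{thm}

\begin{rem}
Both criteria use only the joint law of the coefficients at one time. The coefficients may be functions of a much larger hidden reversible process, and need not be Markov themselves.
\end{rem}

We prepare the proofs by writing \eqref{sde} in terms of $w=X/\bar X=\ee^{2i\theta}$:
\begin{equation}\label{log}
\dd\log X=(a+i\omega+b\bar w)\,\dd t+\sum_j(c_j+i\gamma_j+d_j\bar w)\circ\dd W^j .
\end{equation}
In a fixed mode, the angle has generator $V_A+\frac12\sum_jV_j^2$. Here $V_A=(\omega+\im(b\bar w))\partial_\theta$ and $V_j=(\gamma_j+\im(d_j\bar w))\partial_\theta$, so that
\begin{equation}\label{vf}
\begin{split}
V_Aw^k&=k(2i\omega w^k+bw^{k-1}-\bar bw^{k+1}),\\
V_jw^k&=k(2i\gamma_jw^k+d_jw^{k-1}-\bar d_jw^{k+1}).
\end{split}
\end{equation}
Adding the correction $\frac12\sum_jd_jV_j\bar w$, we find that the It\^o drift of $\log X$ is
\[
\psi=\alpha+i\omega+(b-g)\bar w-h\bar w^2 .
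\]

Let $X_0$ be uniform on the unit circle and independent of $(\LL,W)$. Put $m_k=\widehat{w^k}$, so that $m_0=1$ and $|m_k|\le1$. Define
\begin{equation}\label{chi}
\chi_\delta:=\E\psi_\tau=\mu(\alpha+i\omega)+\mu\big((b-g)\bar m_1-h\bar m_2\big).
\end{equation}
The average of $\log|\Phi_tX_0|$ over $X_0$ lies between $\log\|\Phi_t\|_{\rm op}-\log2$ and $\log\|\Phi_t\|_{\rm op}$. Hence $t^{-1}\int_0^t\E\psi_s\,\dd s\to\lambda+i\varrho$. Since Ces\`aro convergence implies Abel convergence,
\begin{equation}\label{abel}
\chi_\delta\to\lambda+i\varrho\qquad(\delta\downarrow0).
\end{equation}
None of this uses ({\bf A1}). The following regularity fact is proved in the Appendix.

\begin{lem}\label{reg}
If one of the noise matrices is $z\mapsto i\eta z$ for a constant $\eta>0$, then $\sum_{k\ge1}\|m_k\|^2<\infty$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{disc}]
Fix $\delta>0$. We first add to \eqref{sde} the term $i\eta X_t\circ\dd W^0_t$, with a new independent Brownian motion $W^0$. This leaves $\alpha,g,h,p,q$ and the function $\psi$ unchanged, and makes Lemma \ref{reg} available.

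\emph{Step 1: an identity for each Fourier coefficient.} For $k\ge1$, apply Lemma \ref{key} to $H=w^k$. Here $H^\circ=0$. Put $\Gamma=\sum_j(2\gamma_j^2+|d_j|^2)$, the added noise included. Applying \eqref{vf} twice shows that
\begin{align*}
k^{-1}\widehat G={}&(2i\omega-\Gamma k)m_k+bm_{k-1}-\bar bm_{k+1}\\
&+(2k-1)g\,m_{k-1}+(2k+1)\bar g\,m_{k+1}\\
&+(k-1)h\,m_{k-2}+(k+1)\bar h\,m_{k+2}.
\end{align*}
For $k=1$ the term with $m_{k-2}$ is absent. Set
\begin{gather*}
I_k=\im\mu(b\,m_{k-1}\bar m_k),\qquad N_k=(2k-1)\im\mu(g\,m_{k-1}\bar m_k),\\
O_k=(k-1)\im\mu(h\,m_{k-2}\bar m_k),\qquad O_1=0 .
\end{gather*}
Then \eqref{imz} becomes
\begin{equation}\label{rec}
2\mu(\omega|m_k|^2)+I_k+I_{k+1}+N_k-N_{k+1}+O_k-O_{k+2}=0 .
\end{equation}

\emph{Step 2: summation.} Sum \eqref{rec} over $1\le k\le M$. The terms $N_k$ and $O_k$ telescope. The boundary terms $I_{M+1},N_{M+1},O_{M+1},O_{M+2}$ are bounded by a constant times $M\sum_{l=M-1}^{M+2}\|m_l\|^2$. By Lemma \ref{reg}, this quantity tends to zero along a subsequence. Therefore
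\begin{equation}\label{energy}
\mu(T)=-\im\mu\big((b+g)\bar m_1+h\bar m_2\big),
\end{equation}
where
\[
T:=2\sum_{k\ge1}\big(\omega|m_k|^2+\im(b\,m_k\bar m_{k+1})\big).
\]

\emph{Step 3: completing squares.} Since $|b|^2/\kappa=\omega-\nu$, we have
\[
\kappa|m_{k+1}-\zeta m_k|^2=(\omega+\nu)|m_{k+1}|^2+(\omega-\nu)|m_k|^2+2\im(b\,m_k\bar m_{k+1}).
\]
Summing gives
\[
T=\kappa|m_1|^2+\kappa\sum_{k\ge1}|m_{k+1}-\zeta m_k|^2 .
\]
Put $\xi=\kappa^{1/2}(m_1,\,m_2-\zeta m_1)$. Then $\|\xi\|^2\le\mu(T)$, and
\[
\ip p\xi=\mu(b\bar m_1),\qquad \ip q\xi=\mu(g\bar m_1+h\bar m_2).
\]
Thus \eqref{energy} gives $\|\xi\|^2\le\re\ip{i(p+q)}\xi$, that is,
\[
\big\|\xi-\tfrac i2(p+q)\big\|\le\tfrac12\|p+q\| .
\]
By \eqref{chi}, $\chi_\delta=\mu(\alpha+i\omega)+\ip{p-q}\xi$. The Cauchy--Schwarz inequality now yields \eqref{disceq} with $\chi_\delta$ in place of $\lambda+i\varrho$.

\emph{Step 4: limits.} The equation for $\theta$ has bounded coefficients that are Lipschitz in $\theta$. By Gronwall's inequality, as $\eta\downarrow0$ its solution converges in $L^2$, at each fixed time, to the solution with $\eta=0$. By dominated convergence, $\chi_\delta=\E\psi_\tau$ converges as well. The disc does not depend on $\eta$ or $\delta$. Letting first $\eta\downarrow0$ and then $\delta\downarrow0$, we obtain \eqref{disceq} from \eqref{abel}.

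Finally, take real parts and use $\|p-q\|\|p+q\|\le\|p\|^2+\|q\|^2$. This gives
\[
\lambda\le\mu(\alpha)+\im\ip pq+\tfrac12(\|p\|^2+\|q\|^2)=\mu(\alpha)+\tfrac12\|p+iq\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{semi}]
An orientation-preserving linear change of coordinates preserves ({\bf A2}), the scalar noise matrices, all eigenvalues, $\lambda$ and $\varrho$. Choose one that puts $\mu(A)$ in real canonical form, so that $\mu(b)=0$ and $\mu(\omega)=\nu_\mu$. Then $q=0$, $\alpha=a$ and
\[
\|p\|^2=\mu(\omega-\nu)=D .
\]
By \eqref{disceq}, $\lambda+i\varrho$ lies in the disc with centre $\mu(a)+i(\nu_\mu-D/2)$ and radius $D/2$. This is \eqref{circle}, and it gives the bounds on $\varrho$ and the upper bound on $\lambda$. For the lower bound, note that
\[
\log\|\Phi_t\|_{\rm op}\ge\tfrac12\log\det\Phi_t=\int_0^ta(\LL_s)\,\dd s+\sum_j\int_0^tc_j(\LL_s)\,\dd W^j_s .\qedhere
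\]
\end{proof}

The first application shows that \eqref{crit} reaches beyond every common Lyapunov function, quadratic or not.

\begin{exa}\label{osc}
Consider the damped oscillator
\[
\ddot x+2c\dot x+(c^2+\nu(\LL_t)^2)x=0,\qquad c>0,\quad\inf\nu>0 .
\]
In the coordinates $(\dot x+cx,x)$ it satisfies ({\bf A2}), with $a=-c$ and $\nu_\mu=\sqrt{\mu(\nu^2)}$. It is therefore almost surely asymptotically stable in every reversible environment for which
\[
2c>\sqrt{\mu(\nu^2)}-\mu(\nu).
\]
Suppose that $\nu$ takes the values $2$ and $3$ with probabilities $3/5$ and $2/5$. The condition is then $c>\frac12(\sqrt6-\frac{12}5)=0.0247\ldots$

Now consider the periodic signal that spends time $\pi/6$ at $\nu=3$ and then time $\pi/4$ at $\nu=2$. It has the same occupation frequencies. The function $u=\ee^{ct}x$ solves $\ddot u+\nu^2u=0$, and over one period $(u,\dot u)$ moves from $(1,0)$ through $(0,-3)$ to $(-3/2,0)$. So there is an unbounded solution whenever
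\[
c<\frac{12}{5\pi}\log\frac32=0.3097\ldots
\]
If $V\ge0$ tended to infinity with $|x|$ and satisfied $\mathscr L^{(y)}V\le\beta(y)V$ with $\mu(\beta)<0$, then $V$ would tend to zero along this solution. This is impossible. Hence, for $0.025\le c\le0.309$, Theorem \ref{semi} applies, while the hypotheses of \cite[Theorems 3.1 and 4.1]{HBY} fail for every choice of $V$.
\end{exa}

The second application concerns $-\frac{\dd^2}{\dd t^2}+U(\LL_t)$ on $L^2(\R)$, with $\LL$ extended to negative times. This includes the model of Goldsheid, Molchanov and Pastur \cite{GMP}, where $\LL$ is Brownian motion on a compact manifold. Let $\lambda(E)$ be the Lyapunov exponent and $\mathcal N(E)$ the integrated density of states at energy $E$.

\begin{cor}
Let {\rm({\bf A1})} hold, let $U$ be bounded, and let $E>\sup U$. Then
\[
\mu\big(\sqrt{E-U}\big)\le\pi\mathcal N(E)\le\sqrt{E-\mu(U)},
\]
and
\[
\lambda(E)^2\le\Big(\sqrt{E-\mu(U)}-\pi\mathcal N(E)\Big)\Big(\pi\mathcal N(E)-\mu\big(\sqrt{E-U}\big)\Big).
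\]
\end{cor}

\begin{proof}
If $u$ solves the eigenvalue equation, then $(u',u)$ solves \eqref{sde} with $C_j=0$ and
$A=\left(\begin{smallmatrix}0&U-E\\1&0\end{smallmatrix}\right)$.
Here ({\bf A2}) holds, $a=0$ and $\nu=\sqrt{E-U}$. By Sturm oscillation theory, $\varrho=\pi\mathcal N(E)$; see \cite{PF}. Apply Theorem \ref{semi}.
\end{proof}

In particular, $\lambda(E)\le\frac1{16}\operatorname{Var}_\mu(U)E^{-3/2}+O(E^{-5/2})$ as $E\to\infty$, with an error depending only on $\sup|U|$. For global bounds for alloy-type potentials, in terms of scattering data, see \cite{KS}.

\section{Sharpness and Necessity of Reversibility}\label{s4}

Throughout this section, $\LL$ is an irreducible chain on a finite set with at least two states, $Q$ is its generator, and $C_j=0$.

\begin{thm}\label{conv}
\begin{enumerate}
\item[\rm(i)] If $Q$ is not reversible, there are matrices satisfying {\rm({\bf A2})} and \eqref{crit} for which $\lambda>0$.
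\item[\rm(ii)] If $Q$ is reversible, then for each $r>0$ there is a sequence of systems satisfying {\rm({\bf A2})}, with $D>0$, along which
\[
\frac{\lambda-\mu(a)+i(\varrho-\nu_\mu)}{D}\longrightarrow\frac r{1+ir}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
By (i) and Theorem \ref{semi}, criterion \eqref{crit} is valid for all systems satisfying ({\bf A2}) exactly when the chain is reversible. The limits in (ii) trace the whole open arc of the normalized semicircle. Taking $r=1$ shows that the constant $\frac12$ in \eqref{crit} cannot be lowered for any finite reversible chain with at least two states.
\end{rem}

Let $S=-Q^*$, the adjoint being taken in $L^2(\mu)$, and let $\mathcal E=\{f:\mu(f)=0\}$. The operator $S$ is real, annihilates constants and preserves $\mathcal E$. Its eigenvalues on $\mathcal E$ have positive real parts. The next lemma is a form of the weak-noise expansion of \cite{APW,Pi}, and we include its proof.

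\begin{lem}\label{weak}
Fix a constant $\omega>0$ and a nonzero $f\in\mathcal E$. Put $b_0=(S-2i\omega)f$ and $A(y)z=i\omega z+\vv b_0(y)\bar z$. As $\vv\downarrow0$, condition {\rm({\bf A2})} holds, $a=0$, $\nu_\mu=\omega$, and
\[
\lambda+i(\varrho-\omega)=\vv^2\ip{b_0}f+O(\vv^3),\qquad D=\frac{\vv^2\|b_0\|^2}{2\omega}+O(\vv^4).
\]
\end{lem}

\begin{proof}
Since $\mu(b_0)=0$, we have $\nu_\mu=\omega$. The formula for $D$ follows from $\nu=\sqrt{\omega^2-\vv^2|b_0|^2}$. By \eqref{res} and \eqref{vf},
\[
(\delta+S-2ik\omega)m_k=\vv k(b_0m_{k-1}-\bar b_0m_{k+1}).
\]
For $k=1,2$, the inverse of the operator on the left is bounded uniformly in $\delta\in[0,1]$. As $|m_k|\le1$, the case $k=2$ gives $m_2=O(\vv)$. The case $k=1$ then gives
\[
m_1=\vv(\delta+S-2i\omega)^{-1}b_0+O(\vv^2),
\]
uniformly in $\delta\in(0,1]$. Insert this in $\chi_\delta=i\omega+\vv\ip{b_0}{m_1}$ and use \eqref{abel}.
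\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
(ii) Take $0\ne f\in\mathcal E$ with $Sf=sf$, where $s>0$, and choose $2\omega=rs$. By Lemma \ref{weak}, the quotient tends to
\[
\frac{2\omega(s-2i\omega)}{s^2+4\omega^2}=\frac r{1+ir}.
\]

(i) Suppose that no such matrices exist. Adding a constant multiple of $I$ to $A$ shifts $\lambda$ and $\mu(a)$ equally and leaves $D$ unchanged. So $\lambda\le\mu(a)+D/2$ for every system satisfying ({\bf A2}). We show that $Q$ is then reversible.

Given $0\neq f\in\mathcal E$, apply Lemma \ref{weak} with $2\omega=\|Sf\|/\|f\|$. We have
\[
\re\ip{b_0}f=\re\ip{Sf}f,\qquad \frac{\|b_0\|^2}{4\omega}=\|Sf\|\|f\|-\im\ip{Sf}f .
\]
Comparing the terms of order $\vv^2$ in $\lambda\le D/2$, for both $f$ and $\bar f$, we get
\begin{equation}\label{sector}
\re\ip{Sf}f+|\im\ip{Sf}f|\le\|Sf\|\|f\|,\qquad f\in\mathcal E .
\end{equation}
An eigenvalue $s$ of $S$ on $\mathcal E$ therefore satisfies $\re s+|\im s|\le|s|$. Since $\re s>0$, it is real.

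Let $u\in\mathcal E$ be a real eigenvector with eigenvalue $s$, and let $v\in\mathcal E$ be real. For $f=u+itv$ with $t$ real, both $\re\ip{Sf}f$ and $\|Sf\|\|f\|$ equal $s\|u\|^2+O(t^2)$. On the other hand,
\[
\im\ip{Sf}f=t\big(\ip{Sv}u-s\ip vu\big).
\]
Letting $t\to0$ in \eqref{sector} gives $\ip{Sv}u=s\ip vu$. Thus $S$ preserves the orthogonal complement of $u$ in $\mathcal E$. Repeating the argument in that complement, we obtain an orthonormal basis of eigenvectors with real eigenvalues. Hence $S$, and so $Q$, is self-adjoint.
\end{proof}

\section{Almost Sure Asymptotic Stability: Nonlinear Case}\label{s5}

In this section $\Ss$ is finite or countable, and $\LL$ is irreducible and positive recurrent. On $\R^{2n}=\C^n$, consider the It\^o equation
\begin{equation}\label{nl}
\dd X_t=\big(i\Omega(\LL_t)X_t+f(X_t,t,\LL_t)\big)\dd t+\sum_j\sigma_j(X_t,t,\LL_t)\,\dd W^j_t .
\end{equation}
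The maps $f,\sigma_j$ are measurable, and locally Lipschitz in $x$ uniformly in $(t,y)$. Let $\mathscr L^{(y)}_t$ be the generator in mode $y$, and let $|\cdot|_F$ be the Frobenius norm. We assume the following, for all $x\neq0$, $t\ge0$ and $y\in\Ss$.
\begin{enumerate}
\item[({\bf A3})] $\Omega(y)$ is Hermitian and $\Omega(y)\ge\omega(y)I$, with $\inf\omega>0$. Moreover, for a bounded function $r$,
\[
\frac{|f(x,t,y)|}{|x|}+\sum_j\frac{|\sigma_j(x,t,y)|^2}{|x|^2}\le r(y).
\]
\item[({\bf A4})] There are bounded $\beta(y)\in\R$ and $B(y)\in\C^{n\times n}$ such that
\[
\mathscr L^{(y)}_t\log|x|\le\beta(y)+\frac{\re(x^*B(y)\bar x)}{|x|^2}.
\]
\end{enumerate}
The rotation $\Omega$ does not contribute to the left side of ({\bf A4}). Under ({\bf A3}), solutions are global, and nonzero solutions never reach the origin.

\begin{thm}\label{high}
Let {\rm({\bf A1})}, {\rm({\bf A3})} and {\rm({\bf A4})} hold. Then every nonzero solution of \eqref{nl} satisfies
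\[
\limsup_{t\to\infty}\frac1t\log|X_t|\le\mu(\beta)+\sqrt{\mu\Big(\frac{|B|_F^2}{\omega}\Big)\,\mu\Big(\frac{r^2}{\omega}\Big)}\qquad\text{a.s.}
\]
In particular, \eqref{nl} is almost surely asymptotically stable if the right side is negative.
\end{thm}

\begin{rem}
Bounding the last term of ({\bf A4}) by its maximum, as an averaging condition would, incurs a loss that does not decrease with $\omega$. Under reversibility the loss is $O(1/\inf\omega)$, uniformly in the rates. The matrices $\Omega(y)$ need not commute. We do not claim that this bound is sharp, and we do not know whether \eqref{circle} has an exact analogue for $n\ge2$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{high}]
Put $H(x)=xx^T/|x|^2$, so that $|H|_F=1$. Let $|x|=1$, $v\in\C^n$ and $\rho=\re(x^*v)$. Expanding $H(x+tv)$ in the real variable $t$, we find that the coefficients of $t$ and $t^2$ are, respectively,
\[
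(v-\rho x)x^T+x(v-\rho x)^T,\qquad (v-2\rho x)(v-2\rho x)^T-|v|^2xx^T .
\]
Since $|v-\rho x|\le|v|$ and $|v-2\rho x|=|v|$, their norms are at most $2|v|$ and $2|v|^2$. By homogeneity and ({\bf A3}), the process $H_t=H(X_t)$ has bounded diffusion coefficient and drift
\[
G=i(\Omega H+H\Omega^T)+Y,\qquad |Y_t|_F\le2r(\LL_t).
\]
Both $\Omega$ and $\Omega^T$ are bounded below by $\omega I$. So \eqref{imz} gives
\[
2\mu(\omega|\widehat H|_F^2)\le2\mu(r|\widehat H|_F)+\delta\le\mu(\omega|\widehat H|_F^2)+\mu(r^2/\omega)+\delta .
\]
The last term of ({\bf A4}), evaluated along the solution, is $\Psi_t=\re\tr(B(\LL_t)H_t^*)$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{kd}
\E\Psi_\tau\le\mu(|B|_F|\widehat H|_F)\le\Delta_\delta:=\sqrt{\mu(|B|_F^2/\omega)\big(\mu(r^2/\omega)+\delta\big)} .
\end{equation}

It remains to pass from expectations to paths. Define
\[
\phi(y)=\sup_{x\ne0,\ t_0\ge0}\E[\Psi_{t_0+\tau}\mid X_{t_0}=x,\ \LL_{t_0}=y].
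\]
The proof of \eqref{kd} remains valid when the initial point, and a time shift in $f$ and $\sigma_j$, are chosen as functions of $\LL_0$. Choosing them nearly optimal in each mode gives $\mu(\phi)\le\Delta_\delta$.

Let $0=\tau_0<\tau_1<\cdots$ be the points of an independent Poisson process of rate $\delta$. The variables $\int_{\tau_k}^{\tau_{k+1}}\Psi_s\,\dd s$ have uniformly bounded second moments. Given the past up to $\tau_k$, the $k$th has mean at most $\phi(\LL_{\tau_k})/\delta$. The chain $(\LL_{\tau_k})$ is irreducible with stationary law $\mu$, and $\tau_k/k\to1/\delta$. By the strong law for martingale differences, the ergodic theorem and the boundedness of $\Psi$,
\[
\limsup_{t\to\infty}\frac1t\int_0^t\Psi_s\,\dd s\le\mu(\phi)\le\Delta_\delta\qquad\text{a.s.}
\]
The martingale part of $\log|X_t|$ has a bounded integrand, so it is $o(t)$ a.s. It\^o's formula and ({\bf A4}) now bound the growth rate by $\mu(\beta)+\Delta_\delta$. Let $\delta\downarrow0$ along a sequence.
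\end{proof}

\section{Stabilization of Linear Regime-Switching Diffusions}\label{s6}

Crauel, Damm and Ilchmann \cite{CDI} showed that a single linear system with negative trace can be stabilized by a skew-symmetric feedback. Under reversible switching, we obtain a gain that requires neither the current mode nor the switching rates. With $\LL$ as in Section \ref{s5}, consider on $\C^n$
\begin{equation}\label{ctl}
\dd X_t=\big(F(\LL_t)X_t+u_t\big)\dd t+\sum_jc_j(\LL_t)X_t\,\dd W^j_t ,
\end{equation}
where the $c_j$ are real and $F$ is real-linear. Write $Fx=F_1x+F_2\bar x$ with complex matrices $F_1,F_2$, and put
\[
\beta=\lambda_{\max}\Big(\frac{F_1+F_1^*}2\Big)-\frac12\sum_jc_j^2,\qquad r=\|F\|_{\rm op}+\sum_jc_j^2 .
\]

\begin{cor}
Suppose that $\mu(\beta)<0$ and
\[
K>\frac{\sqrt{\mu(|F_2|_F^2)\,\mu(r^2)}}{|\mu(\beta)|}.
\]
Then the feedback $u_t=iKX_t$ makes \eqref{ctl} almost surely asymptotically stable for every reversible chain with stationary law $\mu$.
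\end{cor}

\begin{proof}
Apply Theorem \ref{high} with $\Omega=KI$, $\omega=K$ and $B=F_2$.
\end{proof}

In the plane, that is for $n=1$, the determinant estimate in the proof of Theorem \ref{semi} gives $\lambda\ge\mu(\beta)$ for every trace-free linear feedback. There, $\mu(\beta)<0$ is therefore also necessary for such a feedback to make $\lambda$ negative.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{reg}]
Condition on the path of $\LL$. Given $\Phi_t$ as well, the angle of $\Phi_tX_0$ has density
\[
\big(2\pi\det\Phi_t\,|\Phi_t^{-1}\ee^{i\theta}|^2\big)^{-1}.
\]
Since the coefficients are bounded, $\Phi_t$ and $\Phi_t^{-1}$ have moments of all orders, locally uniformly in $t$. Averaging over the Brownian motions, we see that $\theta_t$ has a density $u_t$ on $\R/2\pi\mathbb Z$ that is smooth in $\theta$, with derivatives bounded locally uniformly in $t$. It satisfies, in time-integrated form,
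\[
\partial_tu=\tfrac12(\Sigma u)''-(vu)' .
\]
Here $v$ is the It\^o drift of the angle, and $\Sigma=\sum_j(\gamma_j+\im(d_j\bar w))^2\ge\eta^2$. Both are trigonometric polynomials of fixed degree with bounded coefficients. For almost every $t$, integration by parts gives
\[
\frac{\dd}{\dd t}\int u^2=-\int\Sigma(u')^2+\int\big(\tfrac12\Sigma''-v'\big)u^2\le-\eta^2\int(u')^2+L\int u^2 ,
\]
where $L$ does not depend on $t$ or on the path.

Put $U_l(t)=\int\ee^{il\theta}u_t(\theta)\,\dd\theta$ and $J(t)=\sum_{l\in\mathbb Z}|U_l(t)|^2$. Since $|U_l|\le1$,
\[
J'\le\sum_l(L-\eta^2l^2)|U_l|^2\le-J+\sum_l(L+1-\eta^2l^2)^+ .
\]
As $J(0)=1$, the function $J$ is bounded by a deterministic constant. Finally, $U_{2k}(t)=\E[w_t^k\mid\LL]$, so $m_k(\LL_\tau)=\E[U_{2k}(\tau)\mid\LL_\tau]$. Jensen's inequality gives $\sum_{k\ge1}\|m_k\|^2\le\E J(\tau)<\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{APW} L. Arnold, G. Papanicolaou, V. Wihstutz, Asymptotic analysis of the Lyapunov exponent and rotation number of the random oscillator and applications, \emph{SIAM J. Appl. Math.} 46 (1986), 427--450.
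\bibitem{BLMZ} M. Bena\"im, S. Le Borgne, F. Malrieu, P.-A. Zitt, On the stability of planar randomly switched systems, \emph{Ann. Appl. Probab.} 24 (2014), 292--311.
\bibitem{CMMS} Y. Chitour, G. Mazanti, P. Monmarch\'e, M. Sigalotti, On the gap between deterministic and probabilistic Lyapunov exponents for continuous-time linear systems, arXiv:2112.07005.
\bibitem{CDI} H. Crauel, T. Damm, A. Ilchmann, Stabilization of linear systems by rotation, \emph{J. Differential Equations} 234 (2007), 412--438.
\bibitem{GMP} I. Ya. Goldsheid, S. A. Molchanov, L. A. Pastur, A pure point spectrum of the stochastic one-dimensional Schr\"odinger operator, \emph{Funct. Anal. Appl.} 11 (1977), 1--8.
\bibitem{Ho} L. N. Howard, Note on a paper of John W. Miles, \emph{J. Fluid Mech.} 10 (1961), 509--512.
\bibitem{HBY} J. Hu, J. Bao, C. Yuan, Almost sure asymptotic stability for regime-switching diffusions, arXiv:1410.7643.
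\bibitem{In} E. F. Infante, On the stability of some linear nonautonomous random systems, \emph{J. Appl. Mech.} 35 (1968), 7--12.
\bibitem{Kh} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.
\bibitem{Ki} J. F. C. Kingman, Subadditive ergodic theory, \emph{Ann. Probab.} 1 (1973), 883--909.
\bibitem{KS} V. Kostrykin, R. Schrader, Global bounds for the Lyapunov exponent and the integrated density of states of random Schr\"odinger operators in one dimension, \emph{J. Phys. A} 33 (2000), 8231--8240.
\bibitem{KW} F. Kozin, C.-M. Wu, On the stability of linear stochastic differential equations, \emph{J. Appl. Mech.} 40 (1973), 87--92.
\bibitem{LMR} S. D. Lawley, J. C. Mattingly, M. C. Reed, Sensitivity to switching rates in stochastically switched ODEs, \emph{Commun. Math. Sci.} 12 (2014), 1343--1352.
\bibitem{MS} P. Monmarch\'e, \'E. Strickler, Asymptotic expansion of the invariant measure for Markov-modulated ODEs at high frequency, arXiv:2309.16464.
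\bibitem{PF} L. Pastur, A. Figotin, \emph{Spectra of Random and Almost-Periodic Operators}, Springer, 1992.
\bibitem{Pi} M. A. Pinsky, Instability of the harmonic oscillator with small noise, \emph{SIAM J. Appl. Math.} 46 (1986), 451--463.
\end{thebibliography}

\end{document}
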